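# Overestimating the Effective Dimension Can Speed Up Optimistic Optimization Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

RESOO maximizes a function of effective dimension $k$ by running simultaneous optimistic optimization (SOO) in a random subspace of dimension $d\ge k$. Its known regret bound decays faster than polynomially only when $d=k$, which suggests keeping $d$ as small as possible. We show that this choice can be exponentially costly. On a shifted sphere function, RESOO with $d\le(1+c)k$ needs $e^{\Omega(k)}$ evaluations to reach a certain inverse-polynomial regret. With $d=Ck$, it reaches regret $\varepsilon$ after $O(k^2\log^2(k/\varepsilon))$ evaluations. For quadratics with condition number $\kappa$, a ratio $d/k$ of order $\kappa$ is sufficient for polynomial cost, and a ratio of order $\kappa^{1/3}$ is necessary in the worst case. The positive result extends to a class of smooth non-concave functions.

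## Introduction

**Problem.** Let $f$ be a deterministic black-box function on $\mathcal X=[-1,1]^D$ that varies along only $k$ directions. The simple regret $r_n$ of an algorithm is the gap between $\max f$ and the best of its $n$ evaluations. RESOO (Qian and Yu 2016) embeds a box of dimension $d\ge k$ in $\mathcal X$ at random and searches it with SOO (Munos 2011). The parameter $d$ is usually treated as an estimate of the unknown $k$. We ask: *if $k$ were known, should one take $d=k$?*

The available evidence says yes. In experiments with $k=2$ and $k=4$, Qian and Yu found that smaller admissible values of $d$ did better. Their analysis points the same way. When $d>k$, an interior maximizer of the embedded function lies in a flat of maximizers of dimension $d-k$. At a quadratic peak the near-optimality dimension is then at least $(d-k)/2$, and their bound weakens from $e^{-\Omega(\sqrt n)}$ to $O(n^{-1/(d-k)})$ at best.

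**Related Work.** SequOOL (Bartlett, Gabillon, and Valko 2019) improves the depth schedule of SOO. Its guarantee also rests on the near-optimality dimension, and gives at best $\tilde O(n^{-2/(d-k)})$ here. Sunkara and Tripathy (2025) learn the effective subspace and adapt the partition to it. The packing constants in their bounds are exponential in the dimension.

Gaussian embeddings come from Wang et al. (2016). Enlarging $d$ is known to make the embedded box more likely to *contain* a maximizer (Wang et al. 2016; Cartis and Otemissov 2022), and several methods increase $d$ gradually (Cartis, Massart, and Otemissov 2023; Qian et al. 2026). Our subject is the cost of *finding* a maximizer that the box already contains.

Two ideas behind our positive result are known. First, local methods that draw fresh random directions converge quickly on smooth functions (Gratton et al. 2015), at a rate governed by the effective dimension (Golovin et al. 2020). Second, a redundant representation lets later digits repair earlier greedy choices (Daubechies et al. 2006; Lybrand and Saab 2021). These analyses follow a single sequence of iterates. SOO jumps between branches of a tree, and it reuses the same $d$ directions at every scale.

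**Our Contributions.** We answer the question in the negative.

- Theorem 1 treats smooth functions that satisfy the Polyak–Łojasiewicz inequality, with condition number $\kappa$. If $d\ge Ck(\kappa+\log k)$, then RESOO reaches regret $\varepsilon$ in $O(d^2\log^2(d/\varepsilon))$ evaluations. For quadratics, $d\ge C\kappa k$ suffices.
- Theorem 2 shows that $e^{\Omega(k)}$ evaluations are needed on a shifted sphere function when $d\le(1+c)k$. For every $\lambda\ge1$, the same holds for all $d\le\lambda k$ on a quadratic with condition number $O(\lambda^3)$.

To our knowledge, Theorem 1 is the first guarantee for RESOO that is polynomial in both $k$ and $\log(1/\varepsilon)$. Both theorems are independent of $D$, and both also cover SequOOL.

The next two sections describe the tree search and the embedding. We then prove the two theorems and conclude.

## Simultaneous Optimistic Optimization

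Let $g$ be a function on $\mathcal Y=[-R,R]^d$. Fix an odd branching factor $K\ge3$; Qian and Yu use $K=3$. The root of the search tree is $\mathcal Y$, and the *value* of a node is $g$ at the centre of its cell. Expanding a leaf cuts its cell into $K$ equal parts along a longest side, with the coordinates taken cyclically, and evaluates the parts. The middle child has the same centre and value as its parent.

SOO works in sweeps. A sweep that begins after $t$ expansions visits the depths of the tree in increasing order, up to $\lfloor\sqrt t\rfloor$. At each depth it expands a best leaf, unless that leaf is worse than one expanded earlier in the sweep.

**DEFINITION 1 (Best-first Search)**
*A best-first search expands leaves one at a time, and expands a leaf only if no leaf of the same depth has a larger value.*

The order of the depths and the resolution of ties are arbitrary. SOO and SequOOL are both best-first searches. The following observation drives both of our theorems.

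**LEMMA 1**
*Let $p_0,\dots,p_H$ be a path from the root whose nodes are all expanded by a best-first search. Let $s_0=p_0$. For each $h<H$, let $s_{h+1}$ be either $p_{h+1}$ or a child of $s_h$ that is strictly better than $p_{h+1}$. Then every $s_h$ is expanded.*

*Proof.* We show by induction that $s_h$ is expanded no later than $p_h$. If this holds for $h$ and $s_{h+1}\ne p_{h+1}$, then $s_{h+1}$ is in the tree as soon as $p_{h+1}$ is. The search cannot expand $p_{h+1}$ while $s_{h+1}$ is still a leaf. ■

**LEMMA 2**
*After $t\ge1$ expansions, SOO has expanded a node of depth at least $\sqrt t-3$.*

*Proof.* A sweep that begins after $t'$ expansions makes at most $\sqrt{t'}+1$ more, so it raises $\sqrt{t'}$ by at most one. We claim that, if completed, it expands a node of depth $\lfloor\sqrt{t'}\rfloor$. By induction, the tree has at least that depth when the sweep begins. If the shallowest leaf has depth $h$, then $t'\ge(3^h-1)/2\ge h^2$, so the sweep expands a leaf of depth $h$. From then on, each middle child ensures an expansion at the next depth. Finally, the last complete sweep began with $\sqrt{t'}\ge\sqrt t-2$. ■

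## RESOO

RESOO divides its budget equally among $M$ independent runs. Each run draws a Gaussian matrix $A\in\mathbb R^{D\times d}$ and applies SOO to $g(y)=f(P(Ay))$. Here $P$ clips each coordinate to $[-1,1]$, and $R=d/\eta$ for a parameter $\eta\in(0,1)$.

As in Lemma 2 of Qian and Yu (2016), we take the effective subspace to be spanned by coordinate axes, so $f(x)=F(x_1,\dots,x_k)$. We give the entries of $A$ unit variance. Qian and Yu write variance $1/D$, but unit variance is the scaling under which $\mathcal Y$ contains a maximizer with probability at least $1-\eta$ (Wang et al. 2016, Theorem 3).

Let $B$ consist of the first $k$ rows of $A$, and let $b_1,\dots,b_d$ be its columns. Then $g(y)=F(P(By))$. We call $By$ the *image* of a node with centre $y$. *Round* $j\ge0$ consists of the depths $jd,\dots,jd+d-1$. If a node of depth $jd+i-1$ has image $z$, its children have images

$$z+\omega\,\sigma_j b_i,\qquad \omega\in\mathcal D=\Big\{-\tfrac{K-1}2,\dots,\tfrac{K-1}2\Big\},\qquad \sigma_j=2RK^{-j-1}.$$

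A path through one round is thus described by a *word* in $\mathcal D^d$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We use three standard facts (see Vershynin 2018).

- **(F1)** A $k\times w$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt w+s$ with probability at least $1-e^{-s^2/2}$. In particular, $\|B\|\le3\sqrt d$ with probability at least $1-e^{-d/2}$.
- **(F2)** If each $v_i$ is a unit vector determined by $b_1,\dots,b_{i-1}$, then the numbers $\langle v_i,b_i\rangle$ are independent standard normals.
- **(F3)** A ball of radius $r$ in $\mathbb R^k$ has a $\nu$-net with at most $(1+2r/\nu)^k$ points.

## Theoretical Study

### Large Embeddings

Let $F$ be defined on $\mathbb R^k$ with a unique maximizer $z^*$, and put $\Delta(z)=F(z^*)-F(z)$.

**ASSUMPTION 1 (Smoothness and Gradient Dominance)**
*The gradient of $F$ is $L$-Lipschitz, and $|\nabla F(z)|^2\ge2\mu\Delta(z)$ for all $z$, where $\mu>0$. We write $\kappa=L/\mu$.*

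**ASSUMPTION 2 (Interior Level Set)**
*The set $\Omega=\{z:F(z)\ge F(0)\}$ lies in $(-1,1)^k$.*

Assumption 1 does not require concavity. It implies the growth bound (Karimi, Nutini, and Schmidt 2016)

$$\Delta(z)\ge\tfrac\mu2|z-z^*|^2.\tag{1}$$

**THEOREM 1**
*There is a constant $C=C(K)$ with the following property. Let Assumptions 1 and 2 hold, and let $R\ge1$ and $d\ge Ck(\kappa+\log k)$. For each integer $q\ge0$, with probability at least $1-e^{-d/2}-qe^{-2d}$, every best-first search that expands a node of depth $qd$ has regret at most*

$$\mu(dR)^2K^{-2q}.$$

*If $F$ is quadratic, then $d\ge C\kappa k$ suffices, and the conclusion holds for all $q$ at once with probability at least $1-2e^{-d/2}$.*

The best nodes at successive depths may lie on unrelated branches, so we do not track them. Lemma 1 provides a substitute that improves at least greedily and takes only $O(1)$ bits per step to describe.

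*Proof.* Put $\chi=2$ if $F$ is quadratic and $\chi=k$ otherwise. Define

$$\tau=(8e^3K^2)^{-2},\qquad \beta=\frac{\tau}{2K},$$

$$\Delta_j=\frac\mu2(\beta d\sigma_j)^2,\qquad \gamma_j=\frac{\mu\beta d\sigma_j}{K},\qquad \nu_j=\frac{\tau\gamma_j}{9L\sqrt\chi}.$$

*Step 1: a good event.* Fix a round $j$. Consider pairs of sequences in $\mathbb R^k$ such that, for $1\le i\le d$,

$$p_i=p_{i-1}+\omega_i\sigma_jb_i,\qquad\text{and either}\quad s_i=s_{i-1}+\omega_i'\sigma_jb_i\quad\text{or}\quad s_i=p_i,\tag{2}$$

with $\omega_i,\omega_i'\in\mathcal D$. We call the last option a *reset*, and the list of all choices a *pattern*. There are at most $(2K^2)^d$ patterns.

Fix a $\nu_j$-net of the ball of radius $2Kd\sigma_j$ around $z^*$. By (F3), if $C$ is large, the number of pairs of net points is at most

$$\big(1+36K^2\kappa\sqrt\chi/(\tau\beta)\big)^{2k}\le e^d.$$

For a fixed pattern and fixed net points $s_0,p_0$, the point $s_{i-1}$ is determined by $b_1,\dots,b_{i-1}$. By (F2), the inequality

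$$|\langle\nabla F(s_{i-1}),b_i\rangle|\ge4\tau|\nabla F(s_{i-1})|\tag{3}$$

fails for $d/2$ or more indices with probability at most $2^d(4\tau)^{d/2}$.

Let $\mathcal G_j$ be the event that (3) holds for at least $d/2$ indices, for every pattern and every pair of net points. It fails with probability at most $(8eK^2\sqrt\tau)^d=e^{-2d}$. If $F$ is quadratic, choose the nets to be dilates of one another about $z^*$, so that all the $\mathcal G_j$ coincide. From now on, assume $\|B\|\le3\sqrt d$ and $\mathcal G_j$ for all $j<q$.

*Step 2: the shadow.* Take the path from the root to an expanded node of depth $qd$. Its *shadow* starts at the root. At each depth it moves to a best child of its current node if that child is strictly better than the next node of the path. Otherwise it moves to the next node of the path.

By Lemma 1, all shadow nodes are expanded. Each is at least as good as every child of its predecessor, so their values never decrease. Their clipped images therefore lie in $\Omega$, and Assumption 2 shows that their images are not clipped at all.

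We claim that the shadow satisfies $\Delta\le\Delta_j$ at depth $jd$, for all $j\le q$. This proves the theorem, since $\Delta_q\le\mu(dR)^2K^{-2q}$. For $j=0$, we have $\Delta(0)\le Lk/2\le\Delta_0$ when $C$ is large.

*Step 3: one round.* Suppose the claim holds for $j$ and fails for $j+1$. Drop the subscript $j$ from $\sigma,\gamma,\nu$. Let $s_0,\dots,s_d$ and $p_0,\dots,p_d$ be the images of the shadow and of the path at depths $jd,\dots,jd+d$. They satisfy (2), and $\Delta_{j+1}<\Delta(s_i)\le\Delta_j$ for all $i$. Assumption 1 and (1) give

$$|\nabla F(s_i)|\ge\gamma,\qquad |s_i-z^*|\le d\sigma.$$

Also $|p_i-p_0|\le\frac32Kd\sigma$. Hence, if a reset occurs, then $|p_0-z^*|\le2Kd\sigma$. If none occurs, we may replace $p_0$ by $z^*$ without changing any $s_i$.

Move $s_0$ and $p_0$ to nearest net points, keep the pattern, and call the new sequence $s_i'$. The difference $s_i'-s_i$ has norm at most $\nu$ and takes at most two values. In particular, $|\nabla F(s_i')|\ge\gamma-L\nu\ge\frac34\gamma$. Put

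$$\epsilon_i=\langle\nabla F(s_{i-1})-\nabla F(s_{i-1}'),b_i\rangle.$$

Since $\sum_i|b_i|^2\le k\|B\|^2\le9kd$, we have $\sum_i\epsilon_i^2\le9kdL^2\nu^2$. For quadratic $F$, the gradient difference also takes at most two values, so $\sum_i\epsilon_i^2\le2\|B\|^2L^2\nu^2$. In both cases,

$$\sum_i\epsilon_i^2\le9\chi dL^2\nu^2=d\tau^2\gamma^2/9.$$

Thus $|\epsilon_i|>\tau\gamma$ for at most $d/9$ indices, and $|b_i|^2>72k$ for at most $d/8$ indices. Applying $\mathcal G_j$ to the sequence $s'$ leaves at least $d/4$ indices with

$$|\langle\nabla F(s_{i-1}),b_i\rangle|\ge2\tau\gamma\qquad\text{and}\qquad|b_i|^2\le72k.$$

At such an index, one of the points $s_{i-1}\pm\sigma b_i$ improves $F$ by at least

$$2\tau\gamma\sigma-36Lk\sigma^2\ge\tau\gamma\sigma,$$

provided that $d\ge36K\kappa k/(\tau\beta)$. That point lies in $\Omega$, so it is not clipped, and the shadow gains at least as much. The total gain in the round is at least $d\tau\gamma\sigma/4=\Delta_j$. Hence $\Delta(s_d)\le0$, which contradicts $\Delta(s_d)>\Delta_{j+1}$. ■

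### Small Embeddings

Now let $k\le d\le\lambda k$ and

$$F(z)=-|W(z-z^*)|^2,$$

where $W$ is diagonal. We treat two cases. The constants $c_0\in(0,1)$ and $C_0$ depend only on $K$ and are chosen in Lemma 4.

- **Case (a).** Here $\lambda=1+c_0$, $W=I$ and $\kappa=1$.
- **Case (b).** Here $\lambda\ge1$ is arbitrary. Put $\Lambda=C_0\lambda$, $\kappa=\Lambda^3$ and $k_1=\lceil\Lambda^{-1/4}k\rceil$. The first $k_1$ diagonal entries of $W$ equal $1$, and the others equal $\kappa^{-1/2}$.

We draw $z^*$ uniformly from the ball of radius $1/(4\sqrt\kappa)$ around the origin, independently of $B$. Assumptions 1 and 2 then hold with condition number $\kappa$. Throughout this subsection, $K$ and $\lambda$ are fixed and $k$ is large.

The plan is as follows. A search of subexponential size can follow only nearly greedy paths, and there are too few such paths to come close to a typical $z^*$.

**DEFINITION 2 (Nearly Greedy Word)**
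*Fix $m\in(0,1)$. For $u\in\mathbb R^k$ and $\omega\in\mathcal D^d$, put $u_i=u+\sum_{l\le i}\omega_lb_l$, and call $|Wu_i|^2$ the loss at step $i$. Step $i$ is a mistake if another choice of $\omega_i$ would lower this loss by at least $mk$. The pair $(u,\omega)$ is nearly greedy if it has fewer than $md$ mistakes.*

**LEMMA 3**
*For each $m\in(0,1)$ there is $c_1>0$ such that the following holds with probability at least $1-e^{-c_1k}$. Whenever $(u,\omega)$ is not nearly greedy, there are at least $e^{c_1k}$ words of a common length at most $d$ with this property: started from $u$, each has strictly smaller loss than $\omega$ at every step from its first disagreement with $\omega$ onward.*

*Proof.* Put $a_i=Wb_i$. Partition $\{1,\dots,d\}$ into intervals with lengths between $\epsilon k$ and $2\epsilon k$, where $\epsilon$ is a small constant depending on $m$ and $K$. We first show that, with probability $1-e^{-\Omega(k)}$, each interval $I$, of length $w$, has two properties.

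1. The off-diagonal part of the Gram matrix of $(a_i)_{i\in I}$ has norm at most $mk/(4K^2)$.
2. For every word $\omega$, all but at most $mw/2$ indices $i\in I$ satisfy
$$\max_{h\in I,\ h\ge i}\Big|\Big\langle a_i,\sum_{i<l\le h}\omega_la_l\Big\rangle\Big|\le\frac{mk}{8K}.\tag{4}$$

Bernstein's inequality and a $\frac14$-net of the unit sphere show that the Gram matrix is within $O(\sqrt{kw})$ of $\operatorname{tr}(W^2)$ times the identity, with probability at least $1-2e^{-w}$. This gives the first property when $\epsilon$ is small.

For the second, fix $\omega$ and reveal the columns of $I$ from right to left. Suppose the columns to the right of $i$ form a matrix of norm at most $2\sqrt k$. By (F1), this holds for all $i$ with probability $1-e^{-\Omega(k)}$. Given those columns, the inner products in (4) form a centred Gaussian process $X_h$ with $X_i=0$ and

$$\mathbb E(X_h-X_{h'})^2\le K^2k|h-h'|.$$

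The Sudakov–Fernique comparison with Brownian motion gives $\mathbb E\max_h|X_h|\le2K\sqrt{kw}$. By Markov's inequality, (4) fails with conditional probability at most $\pi=23K^2\sqrt\epsilon/m$. A union bound over the digits in $I$ and the sets of failing indices gives $(2K)^w\pi^{mw/2}$, which is at most $e^{-w}$ for small $\epsilon$.

Now suppose $(u,\omega)$ is not nearly greedy. Some interval $I$ contains at least $mw$ mistakes, so a set $S$ of at least $mw/2$ of them satisfies (4). For $i\in S$, let $\omega_i+\delta_i$ be the better digit, so that $|\delta_i|<K$.

Correct the digits in any subset $T\subseteq S$. For $h\in I$, let $T_h=\{i\in T:i\le h\}$. The loss at step $h$ changes by

$$\sum_{i\in T_h}\big(2\delta_i\langle Wu_i,a_i\rangle+\delta_i^2|a_i|^2\big)+\sum_{i\in T_h}2\delta_i\langle W(u_h-u_i),a_i\rangle+\sum_{\substack{i,l\in T_h\\ i\ne l}}\delta_i\delta_l\langle a_i,a_l\rangle.$$

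The first sum is at most $-mk|T_h|$, and each of the other two is at most $mk|T_h|/4$. The change is therefore negative whenever $T_h$ is nonempty. Truncating at the end of $I$ gives $2^{|S|}\ge2^{m\epsilon k/2}$ words. ■

**LEMMA 4**
*The constants $c_0$ and $C_0$ can be chosen so that, in both cases, there are $m\in(0,1)$ and $c_2>0$ for which the following holds with probability at least $1-e^{-c_2k}$. For every $v\in\mathbb R^k$ with $|v|\le2d$, at most $K^ke^{-c_2k}$ words $\omega$ admit a vector $u$ such that $(u,\omega)$ is nearly greedy and $|u_d-v|\le1$.*

*Proof.* We may assume that $\|B\|\le3\sqrt d$ and that $|b_i|^2\le2k$ for all $i$.

*Case (a).* Put $k'=\lfloor k/2\rfloor$, and let $3\theta$ be the probability that a standard normal exceeds $9$. For any fixed $\epsilon>0$, with probability $1-e^{-\Omega(k)}$, every $i\le k'$ satisfies

$$\sum_{l>k'}\langle b_i,b_l\rangle^2\ge k^2/4,\qquad\max_{l>k'}|\langle b_i,b_l\rangle|\le\epsilon k.$$

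Fix such a matrix $B$ and any $v$, and draw $\omega$ uniformly. The set $Z=\{i\le k':\omega_i=0\}$ has at least $k'/(2K)$ elements with probability $1-e^{-\Omega(k)}$. Condition on the first $k'$ digits, and for $i\in Z$ put

$$\zeta_i=\Big\langle v-\sum_{l>i}\omega_lb_l,\ b_i\Big\rangle.$$

This is a constant plus a sum of independent symmetric terms, each bounded by $K\epsilon k$. Its standard deviation is at least $k/3$. For small $\epsilon$, the Berry–Esseen theorem gives $\Pr(|\zeta_i|\ge3k)\ge2\theta$, whatever the constant is.

Let $\Psi_s=\sum_{i\in Z}(|\zeta_i|/k-s)_+$. At least $\Psi_2-\Psi_3$ indices satisfy $|\zeta_i|\ge2k$, and $\mathbb E(\Psi_2-\Psi_3)\ge2\theta|Z|$. Each $\Psi_s$ is a convex function of the remaining digits, with Lipschitz constant at most $\sqrt{|Z|}\,\|B\|^2/k\le18\sqrt{|Z|}$.

By Talagrand's (1995) inequality, a convex $\ell$-Lipschitz function of independent variables in $[-K,K]$ deviates from its mean by $t$ or more with probability $O(e^{-\Omega(t^2/(K\ell)^2)})$. Taking $t=\theta|Z|/2$ shows that, with probability $1-e^{-\Omega(k)}$, at least $\theta|Z|$ indices of $Z$ satisfy $|\zeta_i|\ge2k$.

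If $|u_d-v|\le1$, each such index has $|\langle u_i,b_i\rangle|\ge2k-\sqrt{2k}$. Changing its digit from $0$ to one of $\pm1$ then lowers the loss by at least $k$. With $m=\theta/(10K)$, this gives at least $md$ mistakes.

The words in question therefore number at most $K^de^{-c_3k}$, where $c_3>0$ depends only on $K$. It suffices to choose $c_0$ with $c_0\log K\le c_3/2$.

*Case (b).* Take $m=\Lambda^{-5/4}$. Write $\bar x$ for the first $k_1$ coordinates of a vector $x$, and $\tilde x$ for the rest. The conditions $|v|\le2d$ and $|u_d-v|\le1$ give $|u|\le3Kd$. We show that most digits are essentially decided by a coarse approximation of $\bar u$.

For a fixed word, apply (F2) to the directions of the vectors $\sum_{l<i}\omega_l\tilde b_l$, whose norms are at most $\frac32Kd$. Use the chi-square tail bound and a union bound over the $K^d$ words, and bound the contribution of $\tilde u$ through $\|B\|$. With probability at least $1-e^{-d}$, we obtain

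$$\sum_i\langle\tilde u_{i-1},\tilde b_i\rangle^2\le C_1d^3$$

for all words and all $|u|\le3Kd$, where $C_1=C_1(K)$. Consequently, at all but $md$ steps, the last $k-k_1$ coordinates affect the difference between the losses of two digits by at most

$$\kappa^{-1}\big(2Kd\sqrt{C_1/m}+K^2k\big)\le mk.$$

The last inequality holds when $C_0$ is large.

Next, move $\bar u$ to a nearest point of a $\nu$-net of the ball of radius $3Kd$ in $\mathbb R^{k_1}$, with $\nu=m^{3/2}k/(6K)$. If $\xi$ is the displacement, then $\sum_i\langle\xi,\bar b_i\rangle^2\le9d\nu^2$. At all but $md$ steps, the same loss differences therefore change by at most $2K|\langle\xi,\bar b_i\rangle|\le mk$.

So every word in question is *admissible* for some net point and some set $X$ of at most $3md$ steps. This means that, outside $X$, its digit is within $3mk$ of the best one for the loss $|\bar u_i|^2$ computed from the net point.

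Fix the net point and $X$. For a given prefix, $\bar u_{i-1}$ is independent of $b_i$. Suppose two digits are admissible at a step $i\notin X$. By convexity, two adjacent digits $a,a+1$ are admissible, and so

$$\big|2\langle\bar u_{i-1},\bar b_i\rangle+(2a+1)|\bar b_i|^2\big|\le3mk.$$

Condition on $|\bar b_i|^2$, which is at least $k_1/2$ with probability $1-e^{-\Omega(k)}$. The first term is then symmetric and unimodal. It must fall in an interval of length $6mk$ at distance at least $k_1/4$ from zero, which has probability at most $24mk/k_1\le24/\Lambda$. Summing over $a$, two digits are admissible with probability at most $25K/\Lambda$.

The expected number of admissible words is thus at most $K^{|X|}(1+25K^2/\Lambda)^d$. Summing over the net points and the sets $X$ gives at most

$$\Big(1+\frac{6Kd}\nu\Big)^{k_1}\Big(\frac{eK}{3m}\Big)^{3md}\Big(1+\frac{25K^2}\Lambda\Big)^d.$$

The first two factors are $\exp(O(k\Lambda^{-1/4}\log\Lambda))$ and the third is $\exp(O(k/C_0))$, with constants depending only on $K$. For large $C_0$, each is at most $e^{k/8}$. By Markov's inequality, with probability at least $1-e^{-k/8}$ there are at most $e^{k/2}\le K^ke^{-k/2}$ admissible words in all. ■

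**THEOREM 2**
*In each of cases (a) and (b), there are $c,C>0$, depending only on $K$ and $\lambda$, with the following property. Let $k$ be large, $k\le d\le\lambda k$ and $1\le R\le k^2$. With probability at least $1-e^{-ck}$ over $B$ and $z^*$, every best-first search with at most $e^{ck}$ expansions has regret at least $k^{-C}$.*

*Proof.* Take $m$ from Lemma 4. Fix a matrix $B$ with $\|B\|\le3\sqrt d$ that satisfies the conclusions of Lemmas 3 and 4. Every point of a cell of depth $jd$ is then mapped within $3dRK^{-j}$ of the image of the centre. Put

$$Q_0=\lceil4\log_Kk\rceil,\qquad Q=\lceil C'\log k\rceil,\qquad\rho=4dRK^{-Q},$$

where $C'$ is a large constant.

Suppose a search with at most $e^{ck}$ expansions has regret below $\kappa^{-1}(\rho/4)^2$. Its best point is the centre of a leaf, say of depth $h$. Continue the search by expanding a best leaf at each depth from $h$ to $\max(h,Qd)$. This adds at most $Qd+1$ expansions, and the last node is at least as good as the best point. Its image is therefore unclipped and within $\rho/4$ of $z^*$. Its ancestor of depth $Qd$ is expanded, and has a centre $y$ with $|By-z^*|\le\rho$.

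Consider a round $j$ with $Q_0\le j<Q-Q_0$. Let $z$ be the image of the ancestor of $y$ at depth $jd$. Put $u=(z-z^*)/\sigma_j$, and let $\omega$ be the word of $y$ in this round. The whole cell of this ancestor is mapped within $O(1/k)$ of $z^*$, so no clipping occurs in it. The values along the round are therefore $-\sigma_j^2|Wu_i|^2$, and likewise for every other word.

If $(u,\omega)$ were not nearly greedy, Lemmas 3 and 1 would give $e^{c_1k}$ expanded nodes. This is impossible when $c<c_1$ and $k$ is large. So $(u,\omega)$ is nearly greedy in each of these rounds.

Let $y'$ be the centre of the ancestor of depth $(j+1)d$, and put $v=B(y'-y)/\sigma_j$. The vector $v$ is determined by the words of the later rounds. Moreover, $|v|\le2d$ and $|u_d-v|\le\rho/\sigma_j\le1$.

Now count the possible $y$ by choosing their words from the last round to the first. By Lemma 4, $y$ belongs to a set that depends only on $B$ and has at most

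$$K^{2Q_0d}\big(K^ke^{-c_2k}\big)^{Q-2Q_0}$$

elements. Each element has its image within $\rho$ of $z^*$ with probability at most $(4\sqrt\kappa\rho)^k$. The probability that some element does is at most

$$K^{2Q_0d}(16\sqrt\kappa\,dR)^k\,e^{-c_2k(Q-2Q_0)}=\exp\big(O(k\log k)-c_2kQ\big),$$

which is below $e^{-k}$ for large $C'$. Finally, $\kappa^{-1}(\rho/4)^2\ge k^{-C}$ for a suitable $C$. ■

### Consequences for RESOO

**COROLLARY 1**
*Fix $\eta\in(0,1)$ and let $R=d/\eta$.*

*(i) Under the hypotheses of Theorem 1, RESOO with budget $n\ge MK(qd+4)^2$ satisfies $r_n\le\mu d^4\eta^{-2}K^{-2q}$ with probability at least $1-(e^{-d/2}+qe^{-2d})^M$.*

*(ii) In each of cases (a) and (b), for every large $k$ there is a fixed $z^*$ with the following property. For all $k\le d\le\lambda k$ and all $M\le n\le e^{ck/4}$, RESOO has $r_n\ge k^{-C}$ with probability at least $1-e^{-ck/4}$.*

*Proof.* For (i), each run makes at least $(n/M-1)/K$ expansions. By Lemma 2 it expands a node of depth $qd$, so Theorem 1 applies to each of the $M$ independent runs.

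For (ii), the failure probabilities in Theorem 2, summed over $d$, total at most $\lambda ke^{-ck}\le e^{-ck/2}$. By averaging, the same bound holds for some fixed $z^*$. A union bound over the runs completes the proof. ■

For fixed $M$, $K$ and $\eta$, the sphere function from part (ii) gives the following separation, for every $\varepsilon<k^{-C}$.

| Embedding dimension | Evaluations to reach regret $\varepsilon$ |
|---|---|
| $k\le d\le(1+c_0)k$ | $e^{\Omega(k)}$ |
| $d$ a large constant multiple of $k$ | $O(k^2\log^2(k/\varepsilon))$ |

In both rows, each embedded box contains a maximizer with probability at least $1-\eta$. The difference comes from the search.

The squares in the second row come from the depth cap $\sqrt t$ of SOO. SequOOL reaches depth $\Omega(t/\log t)$ in $t$ expansions. With SequOOL in place of SOO, Theorem 1 gives $\tilde O(\kappa k\log(1/\varepsilon))$ evaluations. Up to logarithms, this is the order that Golovin et al. (2020) obtain with a dedicated local method.

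Theorem 1 extends in two ways with no change to its proof. The objective may be composed with a strictly increasing function, and its values outside $\Omega$ may be replaced by any values below $F(0)$. Both theorems also hold for an arbitrary effective subspace if clipping is omitted, because $U^\top A$ is standard Gaussian whenever $U$ has orthonormal columns.

## Conclusion

The embedding dimension of RESOO plays two roles. It must be large enough for the box to contain a maximizer. It also sets how many directions the search can try before the step size shrinks. The near-optimality dimension does not capture the second role, and on smooth problems it can rank the choices of $d$ in the wrong order by an exponential margin.

Our constants are far from practical, and we report no experiments. The separation is asymptotic in $k$, so it does not conflict with the measurements of Qian and Yu for $k\le4$. Theorem 1 does not cover several competing peaks above the starting value, and both theorems assume an odd branching factor. For quadratics, the smallest ratio $d/k$ that guarantees polynomial cost lies between orders $\kappa^{1/3}$ and $\kappa$. Its exact order remains open.
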